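\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\st}{s{\mathchar`-}t}
\newcommand{\E}{{\sf E}}
\newcommand{\coef}[2]{{\sf coef}(#1,#2)}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{The Distribution of the Minimum $\st$ Cut Capacity of Supercritical Random Graphs with Specified Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the distribution of the minimum $\st$ cut capacity in the configuration model with $n$ vertices, $m$ edges and i.i.d.\ capacities in $\{1,\ldots,q\}$. The only assumption on the (positive) degrees is that they are supercritical by a fixed margin $\gamma$. The cut capacity is within total variation distance $K\min\{\deg s,\deg t\}^2/m$ of the smaller of two independent tree flows with explicit laws, where $K$ depends only on $q$ and $\gamma$. For random terminals the error is at most $Km/n^2$. Both orders are optimal. This replaces the lower bound of Fujii and Wadayama, which can miss the true probability by a constant or be vacuous. We extend the estimates to simple graphs of bounded degree. For a fixed, finitely supported degree distribution other than the 2-regular one, we also obtain the limit law, without a rate, for arbitrary non-negative i.i.d.\ capacities.
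\end{abstract}

\section{Introduction}

The rate at which a network can carry information from a source $s$ to a sink $t$ is its minimum $\st$ cut capacity $\lambda(s,t)$. With network coding, the same quantities govern multicast \cite{ACLY}. For a known network they are easy to compute. Often, however, only the statistics of the degrees and link capacities are known, and one then needs the probability that a required rate $\delta$ is available.

For well-connected random networks, Karger \cite{Karger} and Ramamoorthy, Shi and Wesel \cite{RSW} proved concentration results. In sparse networks $\lambda(s,t)$ generally does not concentrate. Fujii and Wadayama \cite{FW} treated graphs with a specified degree distribution and integer weights, and obtained a lower bound on $\Pr(\lambda(s,t)\ge\delta)$ from the average number of cuts of weight below $\delta$. The case $\delta=1$ is the giant component problem, whose limit is known \cite{MR,JL,BR}. For unit weights, Lee and Rieger \cite{LR} studied $\lambda(s,t)$ by simulation, and Newman and Ghoshal \cite{NG} derived the size of the giant $k$-connected component by a non-rigorous branching argument. Flows through trees with random capacities were studied by Grimmett and Welsh \cite{GW} and by Antal and Krapivsky \cite{AK}.

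In this paper we replace the bound of \cite{FW} by a two-sided estimate. For integer weights in $[1,q]$, degrees that are supercritical by a fixed margin, and random terminals, we prove that
\[
 \Pr(\lambda(s,t)\ge\delta)=\theta_\delta^2+O(m/n^2)
\]
uniformly in $\delta$, with an explicit $\theta_\delta$ (Theorem~\ref{thm:main}). No bound on the maximum degree or on any moment of the degrees is needed. For unit weights, $\theta_\delta$ is the expression predicted in \cite{NG} for vertex-disjoint paths.

As in \cite{FW}, we compute an ensemble average of a sum over cuts. The difference is that each cut receives a signed coefficient, so that the sum is exact. M\"obius coefficients of this kind are familiar in reliability theory as signed dominations \cite{Huseby}. We bound ours by adapting Whitney's broken-circuit cancellation \cite{Whitney}. We also use the exploration process of Janson and Luczak \cite{JL} and a standard re-pairing coupling, similar to that in \cite{BRo}.

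\section{Preliminaries}

\subsection{Notation and definitions}

Graphs are undirected and may have loops and parallel edges. An edge $e$ has weight $c(e)$. For a vertex set $S$, let $\omega(S)$ be the total weight of the edges with exactly one end in $S$, and let $\vol(S)=\sum_{v\in S}\deg v$. Thus $\lambda(s,t)=\min\{\omega(S):s\in S,\ t\notin S\}$. A set is \emph{connected} if it induces a connected subgraph. The function $\omega$ is additive over the components of a set, and it is submodular:
\begin{equation}\label{eq:sub}
 \omega(S\cup T)+\omega(S\cap T)\le\omega(S)+\omega(T).
\end{equation}
We write $\dtv$ for the total variation distance between the laws of two random variables, and $\coef{f(x)}{x^j}$ for the coefficient of $x^j$ in $f(x)$.

\subsection{Random graphs with specified degree distribution}

Fix positive degrees on $n\ge2$ vertices, with sum $L=2m$. Give each vertex $v$ a set of $\deg v$ half-edges and match all half-edges uniformly at random. Give the edges independent weights with a common law $\mu$ on $\{1,\ldots,q\}$. The result $G$ is the weighted \emph{configuration model}. The calculation in \cite{FW} concerns this model with \emph{random terminals}, that is, with $(s,t)$ a uniform pair of distinct vertices. Put
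\[
 d(x)=\frac1n\sum_v x^{\deg v},\qquad g(x)=\frac{d'(x)}{d'(1)}.
\]
Our standing assumption is that, for some $\gamma>0$,
\begin{equation}\label{eq:gap}
 \max_{0\le x\le1}\,(x-g(x))\ge\gamma .
\end{equation}
By convexity, the maximum is positive exactly when $g'(1)>1$, the usual condition for a giant component. If all degrees are at least 3, one can take $\gamma=1/4$. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$ and $\gamma$.

\subsection{Cut weight of a random tree}

The random tree $\mathcal T_j$ starts from a root with $j$ free half-edges. Every free half-edge independently chooses a weight from $\mu$ and a uniform half-edge $h$ among the $L$ original ones. It is joined to $h$ in a new copy of the vertex carrying $h$, and the other half-edges of that copy become free.

Let $\Phi(j)$ be the infimum of $\omega(S)$ over finite sets $S$ containing the root of $\mathcal T_j$. It is a sum of $j$ independent copies of $X=\Phi(1)$. Write $p(x)=\sum_{i=0}^q p_ix^i=\E[x^X]$.

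\begin{lemma}\label{lem:law}
The number $p_0$ is the smallest root of $g(x)=x$ in $[0,1]$. For $j=1,\ldots,q$ in turn, $p_j$ is the unique solution of
\begin{equation}\label{eq:law}
 1-\sum_{i\le j}p_i=\Bigl(\sum_{i>j}\mu(i)\Bigr)
 \Bigl(1-\sum_{i\le j}\coef{g(p(x))}{x^i}\Bigr),
\end{equation}
which is linear in $p_j$.
\end{lemma}

\begin{IEEEproof}
We have $X=0$ exactly when $\mathcal T_1$ is finite, so $p_0$ is the extinction probability. Distinguishing whether $S$ contains the child of the root gives the standard recursion (cf.\ \cite{GW,AK})
\begin{equation}\label{eq:rde}
 X=\min\{C,\ X_1+\cdots+X_N\}.
\end{equation}
Here $C\sim\mu$, $N$ has generating function $g$, the $X_i$ are copies of $X$, and all are independent. Computing $\Pr(X>j)$ gives \eqref{eq:law}. The coefficient of $x^j$ in $g(p(x))$ is $g'(p_0)p_j$ plus a polynomial in $p_0,\ldots,p_{j-1}$. Uniqueness follows since $g'(p_0)<1$, by \eqref{eq:gap} and convexity.
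\end{IEEEproof}

\section{Signed Cut Weight Expansion}

This section is deterministic. Fix a locally finite graph with positive integer weights, a vertex $r$ and an integer $\delta\ge1$. For a finite vertex set $U$, let
\[
 \lambda_r(U)=\min\{\omega(R):r\in R\subseteq U\},
\]
with $\min\emptyset=\infty$. A \emph{test function} is a map $\varphi:\mathbb Z_{\ge0}\cup\{\infty\}\to[-1,1]$ that vanishes at all arguments $\ge\delta$. Define
\begin{equation}\label{eq:a}
 a_\varphi(S)=\sum_{W\subseteq S}(-1)^{|W|}\varphi(\lambda_r(S\setminus W)).
\end{equation}
A finite set $S\ni r$ is \emph{tight} if $\omega(S)<\delta$ and $\omega(R)>\omega(S)$ whenever $r\in R\subsetneq S$. A tight set is connected, since otherwise we could take $R$ to be the component of $r$.

\begin{lemma}\label{lem:mob}
For every finite $U$,
\begin{equation}\label{eq:mob}
 \varphi(\lambda_r(U))=\sum_{S\subseteq U}a_\varphi(S).
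\end{equation}
Moreover, $a_\varphi(S)=0$ unless $S$ is tight, and then for $0<\eta\le1$,
\begin{equation}\label{eq:abound}
 |a_\varphi(S)|\le\sum_{j<\delta}\binom{|S|-1}{j}\le\eta^{-\delta}(1+\eta)^{|S|-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:mob} is M\"obius inversion. In \eqref{eq:a} we may assume $r\in S$ and restrict to $W\subseteq S\setminus\{r\}$. The function $\rho(W)=\lambda_r(S\setminus W)$ is non-decreasing. It is also submodular. Indeed, if $R,R'$ attain $\rho(W),\rho(W')$, then $R\cap R'$ is feasible for $W\cup W'$ and $R\cup R'$ is feasible for $W\cap W'$, so \eqref{eq:sub} applies.

Order $S\setminus\{r\}$ and let $W_{>v}=\{u\in W:u>v\}$. Call $v\in S\setminus\{r\}$ \emph{redundant} for $W$ if $\rho(W_{>v}\cup\{v\})=\rho(W_{>v})$. If there is a redundant vertex, take the largest one and switch its membership in $W$. The largest redundant vertex stays the same, so this map is an involution. It preserves $\rho(W)$, by submodularity and monotonicity, and it reverses the sign. All these terms therefore cancel.

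Suppose that $W$ has no redundant vertex and gives a nonzero term. Adding its elements in decreasing order raises $\rho$ by at least 1 each time, so $|W|\le\rho(W)<\delta$. This proves \eqref{eq:abound}. If such a $W$ exists, submodularity also gives $\rho(\{v\})>\rho(\emptyset)$ for every $v\in S\setminus\{r\}$. Hence $S$ is the only set attaining $\rho(\emptyset)<\delta$, so $S$ is tight.
\end{IEEEproof}

\section{Ensemble Average of the Expansion}

\subsection{Splitting the terminals}

Subtracting $\gamma/2$ from a maximizer in \eqref{eq:gap} gives a number $z\in[\gamma/2,1-\gamma/2]$ with $g(z)\le z-\gamma/2$. Set
\[
 \eta=\gamma/16,\qquad \eps=\eta\gamma^2/80,
\]
and fix an integer $B$ with $(1-\gamma/2)^B\le\eta^{2q}$. A vertex set is \emph{small} if its volume is at most $\eps L$. In the lemmas below, $L$ is large in terms of $q$ and $\gamma$.

Consider a set of at least two terminals. To \emph{split} a terminal is to replace it by vertices of degree one, called \emph{ports}, one for each of its half-edges. We split all terminals except possibly one, denoted by $t$ and called \emph{heavy}. Let $k$ be the number of ports. We assume that
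\[
 k\le(B+1)\sqrt L,\qquad \deg t\ge Bk\ \text{ if $t$ is heavy}.
\]
The resulting graph $G'$ is again a configuration model. Its \emph{roots} are the ports and the heavy terminal. Put $\delta_r=q$ for a port and $\delta_t=qk$ for the heavy terminal. Every root then satisfies
\begin{equation}\label{eq:root}
 \eta^{-2\delta_r}z^{\deg r}=O(1).
\end{equation}
For a root $r$, define in $G'$
\[
 Y_r=\min\bigl(\{\delta_r\}\cup\{\omega(S):r\in S,\ S\text{ small}\}\bigr).
\]

A \emph{residual model} is the configuration model on the half-edges of $G'$ after a fixed even set of at most $2q(B+1)\sqrt L$ of them is removed. This includes $G'$ itself. Removing or splitting off one half-edge changes $\sum_v(\deg v)z^{\deg v-1}$ by $O(1)$. Hence the analogues $\tilde L,\tilde g$ of $L,g$ in a residual model satisfy
\begin{equation}\label{eq:res}
 \tilde L\ge L/2,\qquad \tilde g(z)\le z-4\eta .
\end{equation}

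\subsection{Average number of connected cuts}

We encode a finite connected set $S$ containing a root $r$ as follows. Fix an order on half-edges and put those of $r$ in a queue. At each step, remove the first half-edge and inspect its edge. Record a \emph{letter} consisting of the other half-edge $h$ (the \emph{partner}), the weight, and one of three types:
\begin{itemize}
\item \emph{cut}: $h$ is at a vertex outside $S$;
\item \emph{new}: $h$ is at an unvisited vertex $v\in S$, whose other half-edges are appended to the queue;
\item \emph{back}: $h$ is in the queue, and is removed from it.
\end{itemize}
The queue length changes by $-1$, $\deg v-2$ and $-2$, respectively. The queue empties after $\ell$ steps, where $\ell$ is the number of edges meeting $S$. Note that $\ell\le\vol(S)\le2\ell$.

A \emph{word} is any sequence of letters for which the queue, updated by these rules, first empties at the last letter. We do not require that it encode a set. Along a word of length $\ell$, the queue length and the degrees of $r$ and of the vertices entered by new letters are all at most $2\ell$. A word \emph{occurs} if it encodes a set, which is then unique.

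For a word $\sigma$ with weights $c_1,\ldots,c_\ell$, let $\pi(\sigma)=\tilde L^{-\ell}\prod_i\mu(c_i)$. If $\sigma$ can occur in a residual model, it does so exactly when its $\ell$ weighted edges are present. For $\ell\le2\eps L$ this has probability
\begin{equation}\label{eq:prob}
 \pi(\sigma)\prod_{i=1}^{\ell}\frac{\tilde L}{\tilde L-2i+1}
 \le(1-8\eps)^{-\ell}\pi(\sigma).
\end{equation}
We encode sets in $\mathcal T_{\deg r}$ in the same way. These \emph{tree words} use the original degrees and $\tilde L=L$, have no back letters, and occur with probability exactly $\pi(\sigma)$.

A word is \emph{light} if its cut letters have total weight at most $\delta_r+qj$, where $j$ is the number of new letters entering ports. For tree words, $j=0$.

\begin{lemma}\label{lem:count}
Consider a residual model in which the root $r$ keeps its half-edges, and let $\ell\le2\eps L$. Summing over the light words of length $\ell$,
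\begin{equation}\label{eq:count}
 \sum_\sigma(1-8\eps)^{-\ell}\pi(\sigma)\le\eta^{-\delta_r}z^{\deg r}(1-2\eta)^\ell .
\end{equation}
Suppose that at each position at most $J$ choices of type and partner are declared \emph{exceptional}, depending only on $\ell$ and the earlier letters. Then the words with an exceptional letter contribute at most $O(\ell J/L)$ times the right-hand side. Both statements hold for tree words, for every $\ell$.
\end{lemma}

\begin{IEEEproof}
Give each letter the factor $z^b$, where $b$ is its change in queue length. Give a further factor $\eta$ to a cut letter, and $\eta^{-q}$ to a new letter entering a port. The changes sum to $-\deg r$, and the weights are at least 1. So the factors of a light word have product at least $\eta^{\delta_r}z^{-\deg r}$.

At any position, the sum over letters of the factor times $\mu(c)/\tilde L$ is at most
\[
 \frac{\eta}{z}+\frac{\tilde g(z)}{z}+\frac{k\eta^{-q}}{\tilde Lz}+\frac{2\ell}{\tilde Lz^2}
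 \le1-3\eta+O(L^{-1/2})+\frac{32\eps}{\gamma^2}.
\]
This is at most $(1-2\eta)(1-8\eps)$. Summing over the letters from last to first proves \eqref{eq:count}. For the second statement, choose the position of an exceptional letter in $\ell$ ways; the sum at that position is $O(J/L)$. For tree words the last two terms on the left are absent, so $\ell$ is unrestricted.
\end{IEEEproof}

\subsection{Reduction to small cuts}

We next exclude cuts of low weight between two large connected sets.

\begin{lemma}\label{lem:global}
With probability $1-e^{-\Omega(L)}$, deleting any set of at most $qk$ edges from $G'$ leaves at most one component that is not small.
\end{lemma}

\begin{IEEEproof}
There are $e^{O(\sqrt L\log L)}$ choices of at most $qk$ pairs of half-edges. Given that these pairs are edges, the rest of $G'$ is a residual model. Write $L,g$ for its parameters in this proof. By a union bound, it suffices to show that two fixed vertices $v,w$ lie in distinct components, each with at least $\eps L/4$ edges, with probability $e^{-\Omega(L)}$.

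Following \cite{JL}, give the half-edges independent uniform labels in $[0,1]$. Explore the component of $v$, then that of $w$, and then the rest. At step $i$, take the first unmatched half-edge at a visited vertex. Match it to the other unmatched half-edge of largest label, and call that label $\zeta_i$. This produces a uniform matching. The ratios $\zeta_i/\zeta_{i-1}$, with $\zeta_0=1$, are independent maxima of $L-2i+1$ uniform variables. Hence $-\log\zeta_i=\sum_{j\le i}E_j/(L-2j+1)$ with independent standard exponentials $E_j$. Fix a small $\beta\in(0,\eps/8)$. By Chernoff's bound, with probability $1-e^{-\Omega(L)}$,
\begin{equation}\label{eq:zeta}
 |\zeta_i-\sqrt{1-2i/L}|\le\beta\quad\text{for all }i\le L/2-\eps L/8.
\end{equation}

For $I=\{v\}$ or $I=\{v,w\}$, let $N_I(y)$ be the volume of the set of vertices outside $I$ all of whose labels are below $y$. For $y\le1-\eps/8$, its mean is $Lyg(y)+O(1)$, and $yg(y)$ is $O(1)$-Lipschitz in this range. The vertices contribute independently. For $|\tau|\le\eps/16$, a vertex of degree $j$ contributes a term with moment generating function at most
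\[
 1+\tau jy^j+\tau^2j^2e^{|\tau|j}y^j\le\exp(\tau jy^j+O(\tau^2)).
\]
Apply Chernoff's bound on a finite grid and use monotonicity in $y$. With probability $1-e^{-\Omega(L)}$,
\begin{equation}\label{eq:N}
 |N_I(y)-Lyg(y)|\le\beta L\quad\text{for all }y\le1-\eps/8.
\end{equation}

Suppose that \eqref{eq:zeta} and \eqref{eq:N} hold and that the two components are distinct and large. Let $i_1$ be the number of edges in the first, $i_2=i_1+\lfloor\eps L/8\rfloor$, and $y_j=\sqrt{1-2i_j/L}$. Then
\[
 y_1\le1-\eps/4,\quad y_1-y_2\ge\eps/9,\quad y_2\ge\sqrt\eps/2.
\]
After step $i_1$, the unmatched half-edges are exactly those at unvisited vertices, so $Ly_1^2=N_{\{v\}}(\zeta_{i_1})$. At step $i_2$ the second component is still being explored, so $Ly_2^2\ge N_{\{v,w\}}(\zeta_{i_2})$. Thus $f(y)=y-g(y)$ satisfies $f(y_1)\le O(\beta)$ and $f(y_2)\ge-O(\beta)$, with constants independent of $\beta$.

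However, $f$ is concave, $f(1)=0$, and $f(z)\ge4\eta$ by \eqref{eq:res}. The point $y_1$ is a convex combination of $z$ with either $1$ or $y_2$, in which $z$ has coefficient at least $\eps/9$. Therefore $f(y_1)\ge4\eta\eps/9-O(\beta)$. This is a contradiction when $\beta$ is a small enough constant.
\end{IEEEproof}

For a split terminal $u$, let $F_u$ be the sum of $Y_r$ over its ports. For a heavy terminal, let $F_t=Y_t$.

\begin{lemma}\label{lem:reduce}
With probability $1-O(k^2/L)$, we have $\lambda(u,v)=\min\{F_u,F_v\}$ for all distinct terminals $u,v$.
\end{lemma}

\begin{IEEEproof}
Consider a small connected set $S$ in $G'$ that contains at least two roots and satisfies $\omega(S)\le\sum_{r\in S}\delta_r$, the sum being over roots. Encode it from the heavy terminal if it contains it, and from a port otherwise. Its word is light and has a new letter entering a port. By \eqref{eq:root} and Lemma~\ref{lem:count} with $J=k$, the expected number of such sets is $O(k^2/L)$. Assume that there is none, and that the event of Lemma~\ref{lem:global} holds.

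If $r$ is a port, or if $Y_r<\delta_r$, then $Y_r$ is attained by a small connected set. By our assumption, this set contains no other root. The union of these sets over the roots of $u$ gives a cut in $G$, so $\lambda(u,v)\le F_u$. In the remaining case $u$ is heavy and $F_u=qk$, and the bound holds because $v$ has degree at most $k$. Similarly $\lambda(u,v)\le F_v$.

Conversely, view a minimum cut between $u$ and $v$ as a cut in $G'$. It has at most $qk$ edges, so one side, say that of $u$, has only small components. Each such component $S$ satisfies $\omega(S)\ge\sum_{r\in S}Y_r$. For one root this is the definition of $Y_r$, and for several it follows from our assumption. Summing over the components gives $\lambda(u,v)\ge F_u$.
\end{IEEEproof}

\subsection{Joint distribution at the roots}

Fix a root $r$, and let $\mathbf Y=(Y_u)_{u\in P}$, where $P$ is a set of ports not containing $r$. A word from $r$ is \emph{proper} if
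\begin{itemize}
\item it has no back letter;
\item its partners are distinct, and none is a half-edge of $r$ or of a port;
\item no vertex entered by a new letter carries a second partner.
\end{itemize}
The proper words of $G'$ and of the tree are the same, and each of them can occur in $G'$.

\begin{lemma}\label{lem:switch}
Conditioning on the occurrence in $G'$ of a proper word $\sigma$ of length $\ell\le\sqrt L$ with $\pi(\sigma)>0$ changes the law of $\mathbf Y$ by $O(k\ell/L)$ in total variation.
\end{lemma}

\begin{IEEEproof}
Let $A$ be the set of the $2\ell$ half-edges in the edges of $\sigma$. Delete from $G'$ every edge containing a half-edge of $A$, and insert the weighted edges of $\sigma$. Match the freed half-edges outside $A$ uniformly, with new independent weights. Call these edges \emph{fresh}; there are at most $\ell$ of them. Let $G^\sigma$ be the result, and let $G^\circ$ be $G^\sigma$ without the edges of $\sigma$.

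The joint law of $G^\circ$ and its set of fresh edges is invariant under permutations of the half-edges outside $A$, and the weights are i.i.d.\ given the matching and this set. Hence $G^\circ$ is a residual model, and $G^\sigma$ has the required conditional law. Also, given $G^\circ$, each of its edges is fresh with probability at most $\ell/(m-\ell)$.

Fix $u\in P$; its half-edge is not in $A$. If $Y_u$ differs between $G'$ and $G^\sigma$, the smaller value is attained by a small connected set $T\ni u$ with $\omega(T)\le q$. This set meets a deleted edge in $G'$, or an inserted or fresh edge in $G^\sigma$.

In the first case, the word of $T$, of length $\ell'$ say, has a cut letter with partner in $A$ or a new letter entering a vertex that carries a half-edge of $A$. Such a vertex has degree at most $2\ell'$. Apply Lemma~\ref{lem:count} with $J=O(\ell\ell')$ and sum over $\ell'$. The probability is $O(\ell/L)$.

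In the second case, let $T^\circ$ be the component of $u$ in the subgraph of $G^\circ$ induced by $T$. Its cut weight in $G^\circ$ is at most $q$. Either $T^\circ$ contains a vertex that carried a half-edge of $A$, or $T^\circ=T$ and it meets a fresh edge. The former has probability $O(\ell/L)$, by the same argument in $G^\circ$. By \eqref{eq:count}, the latter has probability at most
\[
 \sum_{\ell'}O((1-2\eta)^{\ell'})\,\frac{\ell'\ell}{m-\ell}=O(\ell/L).
\]
A union bound over $u\in P$ completes the proof.
\end{IEEEproof}

We can now average the expansion of Lemma~\ref{lem:mob}.

\begin{lemma}\label{lem:replace}
Let $\Phi_r$ be a copy of $\Phi(\deg r)$ independent of $G'$. Then
\[
 \dtv\bigl((Y_r,\mathbf Y),(\min\{\Phi_r,\delta_r\},\mathbf Y)\bigr)=O(k/L).
\]
\end{lemma}

\begin{IEEEproof}
Write $\delta=\delta_r$. Given a function $\Psi$ with values in $[0,1]$, define the test functions
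\[
 \varphi_{\mathbf y}(i)=\Psi(\min\{i,\delta\},\mathbf y)-\Psi(\delta,\mathbf y),\qquad
 \bar\varphi=\E[\varphi_{\mathbf Y}].
\]
We must show that $\E[\varphi_{\mathbf Y}(Y_r)]=\E[\bar\varphi(\Phi_r)]+O(k/L)$.

Let $U$ be the union of the small tight sets of $G'$. If $T$ is tight and $r\in S$, then \eqref{eq:sub} gives $\omega(S\cup T)\le\omega(S)$. So, when $U$ is built by adding one tight set at a time, every partial union is connected and has cut weight below $\delta$. If $U$ is not small, one of these unions has volume in $(\eps L,2\eps L]$. By \eqref{eq:count}, this has probability $e^{-\Omega(L)}$.

If $U$ is small, then $Y_r=\min\{\delta,\lambda_r(U)\}$, because when $Y_r<\delta$ an inclusion-minimal small set attaining $Y_r$ is tight. In that case \eqref{eq:mob} gives $\varphi_{\mathbf Y}(Y_r)=\sum_{S\text{ small}}a_{\varphi_{\mathbf Y}}(S)$. In all cases the absolute value of this sum is at most $(L+1)^{2\delta}=e^{O(\sqrt L\log L)}$. This follows from \eqref{eq:abound}, since a tight set is determined by its fewer than $\delta$ cut edges. Consequently,
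\begin{equation}\label{eq:graph}
 \E[\varphi_{\mathbf Y}(Y_r)]=\E\Bigl[\sum_{S\text{ small}}a_{\varphi_{\mathbf Y}}(S)\Bigr]+O(1/L).
\end{equation}

A tight set has a light word. If the word has length $\ell$, then $|a_\varphi(S)|\le b_\ell:=\eta^{-\delta}(1+\eta)^\ell$. By \eqref{eq:root} and Lemma~\ref{lem:count}, the light words of length $\ell$ satisfy
\begin{equation}\label{eq:decay}
 \sum_\sigma(1-8\eps)^{-\ell}\pi(\sigma)b_\ell=O((1-\eta)^\ell),
\end{equation}
in $G'$ for $\ell\le2\eps L$ and in the tree for all $\ell$. Apply \eqref{eq:mob} to growing balls in $\mathcal T_{\deg r}$. Dominated convergence, justified by \eqref{eq:decay}, gives
\begin{equation}\label{eq:tree}
 \E[\bar\varphi(\Phi_r)]=\E\Bigl[\sum_{S\subseteq\mathcal T_{\deg r}\text{ finite}}a_{\bar\varphi}(S)\Bigr].
\end{equation}

In an improper word, some letter is a back letter, or its partner belongs to $r$ or to a port, repeats an earlier partner, or shares a vertex of degree at most $2\ell$ with an earlier partner. Given the earlier letters, there are $J=O(k+\ell^2)$ such choices. By Lemma~\ref{lem:count} and \eqref{eq:decay}, discarding all improper words and all words with $\ell>\sqrt L$ changes \eqref{eq:graph} and \eqref{eq:tree} by $O(k/L)$.

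The same words remain in both sums. For such a word $\sigma$, the coefficient $a_\varphi(S)$ has the same value $a_\varphi(\sigma)$ in $G'$ and in the tree, because it does not depend on the outer endpoints of the cut edges. The contribution of $\sigma$ to \eqref{eq:tree} is $\pi(\sigma)a_{\bar\varphi}(\sigma)$. By \eqref{eq:prob}, Lemma~\ref{lem:switch} and linearity in $\varphi$, its contribution to \eqref{eq:graph} is
\[
 \pi(\sigma)\bigl(1+O(\ell^2/L)\bigr)\bigl(a_{\bar\varphi}(\sigma)+O(b_\ell k\ell/L)\bigr).
\]
By \eqref{eq:decay}, the differences sum to $O(k/L)$.
\end{IEEEproof}

\subsection{Minimum $\st$ cut weight}

For the vertices $u$ of $G$, let $\Phi_u$ be independent random variables with generating functions $p(x)^{\deg u}$.

\begin{theorem}\label{thm:multi}
Assume \eqref{eq:gap} and weights in $\{1,\ldots,q\}$. For any set of terminals of total degree $k$, the arrays $(\lambda(u,v))$ and $(\min\{\Phi_u,\Phi_v\})$, indexed by pairs of distinct terminals, are at total variation distance $O(k^2/m)$.
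\end{theorem}

\begin{IEEEproof}
The claim is trivial if $L$ is bounded or $k>\sqrt L$. Otherwise, split all terminals. Apply Lemma~\ref{lem:replace} to each port in turn, with $P$ the set of later ports. This replaces the $Y_r$ by independent copies of $X\le q$ at a total cost of $O(k^2/L)$. Now apply Lemma~\ref{lem:reduce}.
\end{IEEEproof}

For two terminals, only the smaller degree enters the error. This is our main result.

\begin{theorem}\label{thm:main}
For every $q\ge1$ and $\gamma>0$ there is a constant $K$ with the following properties, for all degree sequences satisfying \eqref{eq:gap} and all laws $\mu$ on $\{1,\ldots,q\}$.

(i) For any two distinct vertices $s,t$,
\begin{equation}\label{eq:main1}
 \dtv\bigl(\lambda(s,t),\min\{\Phi_s,\Phi_t\}\bigr)\le K\,\frac{\min\{\deg s,\deg t\}^2}{m}.
\end{equation}

(ii) For random terminals and every integer $\delta\ge1$,
\begin{equation}\label{eq:main2}
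 \bigl|\Pr(\lambda(s,t)\ge\delta)-\theta_\delta^2\bigr|\le K\,\frac{m}{n^2},
\end{equation}
where $\theta_\delta=1-\sum_{j<\delta}\coef{d(p(x))}{x^j}$ and $p$ is given by Lemma~\ref{lem:law}. The same bound holds for the total variation distance from the law with tails $\theta_\delta^2$.
\end{theorem}

\begin{IEEEproof}
For (i), we may assume that $L$ is large, $\deg s\le\deg t$ and $\deg s\le\sqrt L$. If $\deg t<B\deg s$, apply Theorem~\ref{thm:multi}. Otherwise split $s$ and keep $t$ as a heavy terminal, so that $k=\deg s$. Apply Lemma~\ref{lem:replace} first to $t$ and then to each port. This shows that $(F_s,F_t)$ is within $O(k^2/L)$ of $(\Phi_s,\min\{\Phi_t,qk\})$. Since $\Phi_s\le qk$, Lemma~\ref{lem:reduce} gives \eqref{eq:main1}.

For (ii), average \eqref{eq:main1}, using
\[
 \E[\min\{\deg s,\deg t\}^2]\le\E[\deg s\,\deg t]\le\frac{L^2}{n(n-1)}\le\frac{8m^2}{n^2}.
\]
Sampling the two degrees independently costs a further $1/n\le2m/n^2$. The two tree values are then independent, each with generating function $d(p(x))$.
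\end{IEEEproof}

Both error orders are optimal. Take a $\Delta$-regular model with $\Delta\ge3$ and unit weights, so that $\Phi_s=\Phi_t=\Delta$. Let $Z$ be the number of loops at $s$. Then $\nu=\E[Z]=\binom\Delta2/(L-1)$ and $\E[Z(Z-1)]\le2\nu^2$. Hence
\[
 \Pr(\lambda(s,t)<\Delta)\ge\Pr(Z>0)\ge\frac{\nu}{1+2\nu}.
\]
This has order $\min\{1,\Delta^2/m\}$, and $\Delta^2/m=4m/n^2$.

\subsection{Simple graphs and real weights}

\begin{corollary}
If all degrees are at most $\Delta$, Theorem~\ref{thm:main} also holds for the uniform simple graph with the given (graphical) degrees, with $K$ depending on $q$, $\gamma$ and $\Delta$.
\end{corollary}

\begin{IEEEproof}
Let constants depend on $\Delta$, split both terminals, and let $H$ be the indicator that $G$ is simple. Require in addition that the partners of a proper word lie at distinct vertices. This adds $O(\ell)$ exceptional choices in Lemma~\ref{lem:replace}, and the edges of a proper word now form a tree in $G$.

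Call an edge \emph{defective} if it is a loop or is parallel to another edge once the terminals are restored. In the coupling of Lemma~\ref{lem:switch}, $H$ changes only if a deleted, inserted or fresh edge is defective. The edge at a given half-edge of $A$ is defective with probability $O(1/L)$, in either graph. The expected number of edges of $G^\circ$ that are defective in $G^\sigma$ is $O(1)$, and each is fresh with probability $O(\ell/L)$. Thus Lemma~\ref{lem:switch}, and with it Lemma~\ref{lem:replace}, holds with $H$ appended to $\mathbf Y$.

As in Theorem~\ref{thm:multi}, $(\lambda(s,t),H)$ is then within $O(1/L)$ of $(\min\{\Phi_s,\Phi_t\},H)$, where the two coordinates of the latter pair are independent. For bounded degrees and large $L$, $\Pr(H=1)$ is bounded away from zero \cite{Bol}. Conditioning on $H=1$ gives (i), and (ii) follows as before.
\end{IEEEproof}

\begin{corollary}
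Fix a degree polynomial $d(x)\ne x^2$ and any weight law $\mu$ on $[0,\infty)$. In the configuration model with random terminals, $\lambda(s,t)$ converges in distribution to $\min\{\Phi,\Phi'\}$ as $n\to\infty$. Here $\Phi,\Phi'$ are independent copies of $\Phi(D)$, and $D$ has generating function $d$.
\end{corollary}

\begin{IEEEproof}
The balls of a fixed radius around $s$ and $t$ converge to balls in two independent trees. Using cuts inside these balls and letting the radius grow, we get
\[
 \limsup_n\Pr(\lambda(s,t)\ge y)\le\Pr(\min\{\Phi,\Phi'\}\ge y).
\]
Let $\alpha=\mu((0,\infty))$. If $\alpha g'(1)\le1$, the cluster of the root formed by edges of positive weight is almost surely finite, since $g(x)\ne x$. Then $\Phi=0$ and we are done. So assume $\alpha g'(1)>1$.

Replace each weight $c$ by $\min\{j,2^{-j}\lfloor2^jc\rfloor\}$, and delete the edges whose new weight is zero. Given the remaining half-edges, we have a configuration model with bounded integer weights, after rescaling. Its degree distribution converges in probability to the binomial thinning of $d$, which is supercritical for large $j$. Discard isolated vertices; an isolated terminal gives the value zero in both graph and tree. The solution in Lemma~\ref{lem:law} is continuous in $g$. So Theorem~\ref{thm:main}(i) gives
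\[
 \liminf_n\Pr(\lambda(s,t)>y)\ge\Pr(\min\{\Phi^{(j)},\Phi'^{(j)}\}>y),
\]
where the superscript denotes rounded weights. It remains to prove that $\Phi^{(j)}\uparrow\Phi$ almost surely.

For a tree edge $e$, let $X_e$ be the value of $X$ for the subtree formed by $e$ and its descendants, and let $X_e^-=\lim_jX_e^{(j)}$. Both families satisfy \eqref{eq:rde}. Thus $\xi=\Pr(X^-_e=0)<1$ solves $\xi=1-\alpha+\alpha g(\xi)$, and strict convexity gives $\alpha g'(\xi)<1$.

If $X^-_e<X_e$, then $c(e)>0$, the value $X^-_e$ is the sum of the values $X^-$ of its children, and the strict inequality holds at some child. We obtain an infinite path of positive-weight edges along which the values $X^-$ of all siblings have a finite sum. The expected number of such paths from $e$ of length $R$, with sibling sum at most $y$, is at most
\[
 e^{\tau y}\bigl(\alpha g'(\E[e^{-\tau X_e^-}])\bigr)^R .
\]
For large fixed $\tau$ this tends to zero as $R\to\infty$. Hence $X^-_e=X_e$ almost surely.
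\end{IEEEproof}

\section{Numerical Result}

We compare Theorem~\ref{thm:main} with \cite[Theorem~2]{FW}. That lower bound equals one minus the expected number of sets $S$ with $s\in S$, $t\notin S$ and $\omega(S)<\delta$. All values below are computed from the formulas.

First take unit weights and degrees at least 3. Then $p(x)=x$, and $\theta_\delta$ is the fraction of vertices of degree at least $\delta$. The set $\{s\}$ and the complement of $\{t\}$ alone show that the bound of \cite{FW} is at most
\[
 1-2(1-\theta_\delta)=\theta_\delta^2-(1-\theta_\delta)^2 .
\]
For the sparse example of \cite{FW}, $d(x)=\frac13x^3+\frac13x^4+\frac15x^5+\frac2{15}x^6$, this gives:
\begin{center}
\begin{tabular}{l|ccc}
$\delta$ & 4 & 5 & 6\\ \hline
limit $\theta_\delta^2$ & $4/9$ & $1/9$ & $4/225$\\
bound of \cite{FW} is at most & $1/3$ & $-1/3$ & $-11/15$
\end{tabular}
\end{center}

Next, fix a polynomial $d$ with a positive fraction of vertices of degree one. With probability bounded away from zero, $s$ lies in an isolated edge that avoids $t$. Given this, the number $Z$ of other isolated edges avoiding $t$ has mean of order $n$, and there are at least $2^Z$ cuts of weight zero. By Jensen's inequality, the bound of \cite{FW} tends to $-\infty$ exponentially fast for every $\delta\ge1$.

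Theorem~\ref{thm:main} still applies whenever $g'(1)>1$. For example, let $d(x)=(x+x^3)/2$ and $\mu(1)=\mu(2)=1/2$. Then $\gamma=1/12$, and Lemma~\ref{lem:law} gives $p(x)=(3+4x+2x^2)/9$. We obtain:
\begin{center}
\begin{tabular}{l|ccccc}
$\delta$ & 1 & 2 & 3 & 4 & 5\\ \hline
$729\,\theta_\delta$ & 594 & 378 & 198 & 94 & 28\\
$\theta_\delta^2$ & .6639 & .2689 & .0738 & .0166 & .0015
\end{tabular}
\end{center}

\section{Conclusion}

For bounded integer weights and degrees that are supercritical by a fixed margin, we have determined the law of the minimum $\st$ cut weight up to an error of optimal order. The proof replaces the union bound over cuts by an exact signed expansion whose average terms decay geometrically. We have not evaluated $K$, so the bound of \cite{FW} remains useful as a numerical guarantee at a given small $n$. We leave open the error near criticality and the rate of convergence for real weights.

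\end{document}
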